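\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Optimal Convergence Rate for Constrained Monotone Nonlinear Equations,
Attained by an Accelerated Derivative-Free Projection Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Wang and Deng proved global convergence of an Anderson-accelerated derivative-free
projection method for monotone equations with a convex constraint. Under Lipschitz
continuity and an error bound, their estimate gives a polynomial rate. We modify the method,
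keep its global convergence, and prove a rate that no deterministic method can improve.
For an $L$-Lipschitz mapping on $\R^n$ with error bound modulus $\ell\ge0$ and initial
distance at most $R$, the number of evaluations needed to find a feasible point with
residual $\varepsilon$ is
\[
\Theta\Big(\mu\ln\Big(1+\frac{L^2R^2}{\mu\varepsilon^2}\Big)\Big),
\qquad \mu=\min\{n,L^2/\ell^2\},
\]
whenever $n\ge2$ and $L/\ell$ exceeds an absolute constant. We also determine the exact order
for H\"older continuous mappings and H\"older error bounds. The method uses none of the problem
constants. The lower bound holds when the constraint is a single half-space, so the accelerated
rates known for unconstrained monotone equations do not extend to constrained ones.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{P}
F(x)=0,\qquad x\in\C,
\end{equation}
for a closed convex set $\C\subset\R^n$ and a continuous mapping $F:\R^n\to\R^n$ that is
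monotone, that is, $(F(x)-F(y))^\top(x-y)\ge0$ for all $x,y\in\R^n$. The solution set $\Sol$
is assumed to be nonempty. An \emph{$\varepsilon$-solution} is a point $x\in\C$ with
$\|F(x)\|\le\varepsilon$. We ask how many values of $F$ are needed to find one.

Derivative-free projection methods (DFPM) for \eqref{P} rest on the separating hyperplane of
Solodov and Svaiter \cite{SS}; see \cite{OL} for a unified analysis. Complexity bounds for methods
of this type appear in \cite{KIG,KSB}. The typical guarantees are $O(\varepsilon^{-2})$
iterations for Lipschitz mappings and local linear convergence under an error bound.

Jin, Wang and Deng \cite{JWD} combined DFPM with Anderson acceleration (AA) \cite{And} and
proved that the resulting method, AA-DFPM, converges for every continuous monotone $F$.
For Lipschitz $F$ with a local error bound they obtained
\begin{equation}\label{old}
\dist(x_{k+1},\Sol)\le\sqrt\varphi\,\dist(x_k,\Sol)+(c+1)k^{-(1+\epsilon)},\qquad\varphi<1,
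\end{equation}
where $c,\epsilon>0$ are parameters. This gives the rate $O(k^{-(1+\epsilon)})$. Linear
convergence is deduced there under the further condition
$k^{-(1+\epsilon)}/\dist(x_k,\Sol)\to0$, which a linearly convergent sequence cannot satisfy.
Other safeguards for accelerated steps are studied in \cite{TP,ZOB,BL}. Chen, Kelley and Wang
\cite{CKW} bound the complexity of a projected AA method for variational inequalities with
H\"older continuous terms under star strong monotonicity, a condition that forces a unique solution.

Optimal rates are known for neighbouring problems. If $\C=\R^n$, $F$ is $L$-Lipschitz and
$\dist(x_0,\Sol)\le R$, anchoring finds an $\varepsilon$-solution with $O(LR/\varepsilon)$
evaluations \cite{YR}. Under an error bound $\ell\dist(x,\Sol)\le\|F(x)\|$, restarting that
method halves the residual every $O(L/\ell)$ evaluations. The order $1/\varepsilon$ persists for
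the tangent residual of monotone variational inequalities \cite{COZ}; see \cite{PR,JSY,JY} for
further minimax results. These results do not cover \eqref{P}, because the tangent residual can
ignore a large component of $F$ normal to $\C$. In fixed dimension, cutting-plane methods solve
variational inequalities with logarithmic dependence on the accuracy \cite{Lu,AFSZ,SFJ}.
We know of no matching upper and lower bounds for \eqref{P}.

Our contributions are as follows.
\begin{itemize}
\item We give a modified AA-DFPM that converges globally under the hypotheses of \cite{JWD}
(Theorem~\ref{thm:global}). Under the hypotheses of \eqref{old} it converges R-linearly
(Theorem~\ref{thm:linear}).
\item We bound its number of evaluations in every dimension, for every H\"older exponent of $F$,
with or without a H\"older error bound (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all deterministic methods, with no logarithmic gap
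(Theorem~\ref{thm:main}, the main result). In high dimension, one linear inequality raises the
complexity from $O(LR/\varepsilon)$ to $\Theta(L^2R^2/\varepsilon^2)$. Under an error bound it
raises the cost of halving the residual from $O(L/\ell)$ to $\Theta(L^2/\ell^2)$.
\end{itemize}

Section~\ref{sec:dfpm} describes the projection step and Section~\ref{sec:alg} the full method.
Section~\ref{sec:conv} contains the convergence analysis, and Section~\ref{sec:lower} the lower
bound. Section~\ref{sec:end} concludes.

\medskip\noindent\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean, $P_\C$ is the projection onto $\C$, $e_i$ is the $i$th unit
vector, and $F_k=F(x_k)$. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and
$X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, these constants depend only on the
H\"older exponent $\nu$ and on the parameters $s,c$ of the algorithm.

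\section{Derivative-Free Projection Method}\label{sec:dfpm}

In Sections~\ref{sec:dfpm}--\ref{sec:conv}, monotonicity is used only through its consequence
\begin{equation}\label{star}
F(z)^\top(z-x^*)\ge0\qquad(z\in\R^n,\ x^*\in\Sol).
\end{equation}

\subsection{The Projection Step}

Fix $s\in(0,1]$. Let $F(x)\ne0$, and let $d$ satisfy
\begin{equation}\label{dir}
\|d\|=1,\qquad -F(x)^\top d\ge s\|F(x)\|.
\end{equation}
The directions allowed in \cite{JWD} satisfy $F(x)^\top d\le-s_1\|F(x)\|^2$ and
$\|d\|\le s_2\|F(x)\|$. After normalization they satisfy \eqref{dir} with $s=s_1/s_2$.
We call a step $t>0$ \emph{admissible} if
\begin{equation}\label{adm}
-F(x+td)^\top d>\frac s2\|F(x+td)\|.
\end{equation}
For an admissible $t$ put
\begin{equation}\label{step}
z=x+td,\qquad \delta=\frac{F(z)^\top(x-z)}{\|F(z)\|},\qquad
v=P_\C\Big[x-\delta\frac{F(z)}{\|F(z)\|}\Big].
\end{equation}

\subsection{The Basic Estimate}

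The following is the usual hyperplane estimate \cite{SS}.

\begin{lemma}\label{lem:step}
All sufficiently small $t>0$ are admissible. For every admissible $t$ and every $x^*\in\Sol$,
\begin{equation}\label{depth}
\frac{st}2<\delta\le\frac{F(z)^\top(x-x^*)}{\|F(z)\|}\le\|x-x^*\|,
\end{equation}
\begin{equation}\label{fejer}
\|v-x^*\|^2\le\|x-x^*\|^2-\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{dir} and continuity. The three inequalities in \eqref{depth}
follow from \eqref{adm}, \eqref{star} and the Cauchy--Schwarz inequality. Since $P_\C$ is
nonexpansive, \eqref{depth} gives $\|v-x^*\|^2\le\|x-x^*\|^2-2\delta^2+\delta^2$.
\end{proof}

\section{Acceleration of DFPM}\label{sec:alg}

Let $t_k,z_k,\delta_k,v_k$ denote the above quantities at the iterate $x_k$, and let
$f_k=\min_{i\le k}\|F_i\|$.

\subsection{Anderson Step}

For a depth $m\ge0$ put $m_k=\min\{m,k\}$. Choose coefficients $a_j^k$, $k-m_k\le j\le k$, that
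minimize $\|\sum_ja^k_j(v_j-x_j)\|$ subject to $\sum_ja_j^k=1$, and set
\begin{equation}\label{AA}
w_k=P_\C\Big[\sum_ja_j^kv_j\Big].
\end{equation}
As in \cite{CKW}, the projection makes sign constraints on the coefficients unnecessary.
We \emph{accept} $w_k$ if
\begin{equation}\label{safe}
\|F(w_k)\|\le f_k/2\qquad\text{and}\qquad\|w_k-v_k\|\le c\,\delta_0\sqrt{f_k/f_0}.
\end{equation}
Acceptance by residual decrease follows \cite{TP}. The tolerance in \eqref{safe} depends on the
residual and not on $k$, which removes the forcing term in \eqref{old}.

\subsection{Probing Step}

Once the number of iterations is large compared with $n$, the method also tests one extra
feasible point per iteration. The iterations $k\ge64n$ are divided into blocks $K\le k<2K$ with
$K\in\{64n,128n,256n,\dots\}$. For such a block put
\[
\sigma_K=\min_{i<K}\delta_i,\qquad \eta_K=e^{K/(20n)}.
\]
Let $\mathcal E_k$ be the compact set of pairs $(y,Q)$, with $y\in\C$ and $Q$ symmetric positive
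semidefinite, such that
\begin{gather}
\|y-x_K\|^2+\operatorname{tr}Q\le n\sigma_K^2\eta_K^2,\label{moment}\\
g_i^\top(y-y_i)+(g_i^\top Qg_i)^{1/2}\le0
\quad\text{for all probes $(y_i,g_i)$ with $K\le i<k$.}\label{cuts}
\end{gather}
If no pair in $\mathcal E_k$ has $\det Q>0$, the probe is skipped. Otherwise choose
\begin{equation}\label{probe}
(y_k,Q_k)\in\operatorname*{argmax}_{(y,Q)\in\mathcal E_k}\det Q,\qquad
g_k=F\Big(y_k-\frac{\sigma_K}{\eta_K}\frac{F(y_k)}{\|F(y_k)\|}\Big).
\end{equation}
After taking logarithms, the maximization is a convex program in $(y,Q^{1/2})$.

This is the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh \cite{TKE}, with the
moment constraint \eqref{moment} in place of an initial enclosing body. The moment constraint
avoids an additive term $n\ln n$ in the complexity. The use of an extragradient step to obtain
cuts with a margin appears in \cite{AFSZ}.

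\subsection{Acceleration Algorithm}

\noindent\textbf{Algorithm 1} (modified AA-DFPM).
Choose $x_0\in\C$, $m\ge0$, $\gamma,c>0$, $s\in(0,1]$ and $\varepsilon\ge0$. For $k=0,1,\dots$
perform the steps below. Stop as soon as one of the points $x_k,w_k,y_k$ is found to be an
$\varepsilon$-solution, and return that point.
\begin{description}
\item[Step 1.] Evaluate $F_k$ and choose $d_k$ satisfying \eqref{dir} at $x_k$.
\item[Step 2.] If $k=0$, start from $\gamma$ and double or halve the step until $t_0$ is
admissible and $2t_0$ is not. If $k\ge1$, let $t_k$ be the first admissible step among
$2t_{k-1},t_{k-1},t_{k-1}/2,\dots$.
\item[Step 3.] Compute $\delta_k$ and $v_k$ by \eqref{step}.
\item[Step 4.] Compute $w_k$ by \eqref{AA}. Set $x_{k+1}=w_k$ if \eqref{safe} holds, and
$x_{k+1}=v_k$ otherwise.
\item[Step 5.] If $k\ge64n$, perform the probing step.
\end{description}

Step 2 terminates by Lemma~\ref{lem:step}. Starting each search from twice the previous step is
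a device from \cite{Nes}. Ties are broken by any fixed rule. We call an iteration
\emph{completed} if the algorithm does not stop during it.

\section{Convergence Analysis}\label{sec:conv}

We begin with the estimates that need only continuity.

\begin{lemma}\label{lem:drift}
For every completed iteration $k$,
\begin{equation}\label{drift}
\sum_{i\ge k}\|x_{i+1}-v_i\|\le4c\,\delta_0\sqrt{f_k/f_0}.
\end{equation}
Moreover, all iterates satisfy $\dist(x_k,\Sol)\le(1+4c)\dist(x_0,\Sol)$.
\end{lemma}

\begin{proof}
Only accepted steps contribute to the sum, and each of them at least halves $f_i$. Since
$\sum_{j\ge0}2^{-j/2}<4$, \eqref{safe} gives \eqref{drift}. The second claim follows from
\eqref{fejer}, \eqref{drift} and the bound $\delta_0\le\dist(x_0,\Sol)$ in \eqref{depth}.
\end{proof}

\begin{theorem}\label{thm:global}
Let $F$ be continuous and satisfy \eqref{star}. If Algorithm 1 does not stop, then $\{x_k\}$
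converges to a solution of \eqref{P}.
\end{theorem}

\begin{proof}
For $x^*\in\Sol$ we have
\[
\|x_{k+1}-x^*\|-\|x_{k+1}-v_k\|\le\|v_k-x^*\|\le\|x_k-x^*\|.
\]
By \eqref{drift}, $\|x_k-x^*\|$ converges, and $\|v_k-x^*\|$ has the same limit. Hence
$\delta_k\to0$ by \eqref{fejer}, and $t_k\to0$ by \eqref{depth}. It follows that
$t_k\ne2t_{k-1}$ for infinitely many $k$, and for these $k$ the step $2t_k$ is not admissible.
Along a subsequence of these indices, $x_k\to\hat x\in\C$ and $d_k\to\hat d$. Passing to the
limit in \eqref{dir} and in the negation of \eqref{adm} gives
\[
s\|F(\hat x)\|\le-F(\hat x)^\top\hat d\le\frac s2\|F(\hat x)\|.
\]
Thus $\hat x\in\Sol$. The sequence $\|x_k-\hat x\|$ converges, so its limit is zero.
\end{proof}

Rates require a modulus of continuity.

\begin{assumption}\label{ass:H}
There are $L>0$ and $\nu\in(0,1]$ such that $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\R^n$.
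\end{assumption}

It is convenient to measure residuals as lengths. Put
\[
\rho(x)=(\|F(x)\|/L)^{1/\nu},\qquad\rho_k=\min_{i\le k}\rho(x_i),\qquad
r=(\varepsilon/L)^{1/\nu},\qquad b=(s/4)^{1/\nu}.
\]
A feasible point $x$ is an $\varepsilon$-solution exactly when $\rho(x)\le r$.

\begin{lemma}\label{lem:phase}
Under Assumption~\ref{ass:H} the following hold.
\begin{enumerate}
\item[(i)] Under \eqref{dir}, every $t\in(0,b\rho(x)]$ is admissible. Moreover,
$t_k\ge b\rho_k/2$ and $\delta_k\ge sb\rho_k/4$.
\item[(ii)] If $i\le k$ and $\rho(x_i)=\rho_k>0$, then $\dist(x_k,\Sol)\le\dist(x_i,\Sol)$.
\item[(iii)] For $t>0$, let $\mathcal K(t)$ be the set of completed iterations with
$t<\rho_k\le2t$. If it is nonempty and $i$ is its first element, then $\rho(x_i)\le2t$ and
\[
\Big(\frac{sbt}4\Big)^2|\mathcal K(t)|\le\sum_{k\in\mathcal K(t)}\delta_k^2\le\dist(x_i,\Sol)^2.
\]
\end{enumerate}
\end{lemma}

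\begin{proof}
(i) If $t\le b\rho(x)$ and $z=x+td$, then $\|F(z)-F(x)\|\le s\|F(x)\|/4$. Hence
$-F(z)^\top d\ge\frac34s\|F(x)\|$ and $\|F(z)\|\le\frac54\|F(x)\|$, which give \eqref{adm}.
In Step 2, either $2t_k$ is not admissible, so that $2t_k>b\rho_k$, or $k\ge1$ and
$t_k=2t_{k-1}$. Induction gives the bound on $t_k$, and \eqref{depth} gives the bound on $\delta_k$.

(ii) An acceptance at iteration $j$ gives $\rho_{j+1}\le\rho_j/2$. Since $\rho_i=\rho_k$, there
is no acceptance for $i\le j<k$. Now apply \eqref{fejer}.

(iii) The set $\mathcal K(t)$ is an interval. Either $i=0$ or $\rho_{i-1}>2t$, so
$\rho(x_i)=\rho_i\le2t$. An acceptance can occur only at the last element of $\mathcal K(t)$.
Sum \eqref{fejer} with $x^*$ a solution nearest to $x_i$, and use (i).
\end{proof}

The next theorem has the same hypotheses as \eqref{old}.

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{ass:H} hold with $\nu=1$. Suppose that Algorithm 1 does not stop, and let
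$\hat x$ be the limit of $\{x_k\}$. If there is $\ell>0$ with $\ell\dist(x_k,\Sol)\le\|F_k\|$ for
all large $k$, then
\[
\dist(x_k,\Sol)=O(\vartheta^k),\qquad\|x_k-\hat x\|=O(\vartheta^{k/2}),\qquad
\vartheta=2^{-s^4\ell^2/(1024L^2)}.
\]
\end{theorem}

\begin{proof}
We have $0<\rho_k\to0$. For small $t$, the first element $i$ of $\mathcal K(t)$ is large, so
$\dist(x_i,\Sol)\le2Lt/\ell$. Lemma~\ref{lem:phase}(iii) gives
$|\mathcal K(t)|\le1024L^2/(s^4\ell^2)$. Hence $f_k=L\rho_k=O(\vartheta^k)$. By
Lemma~\ref{lem:phase}(ii), $\dist(x_k,\Sol)\le f_k/\ell$ for large $k$. Finally, \eqref{fejer}
and \eqref{drift}, applied with a solution nearest to $x_k$, give
$\|x_k-\hat x\|\le2\dist(x_k,\Sol)+4c\delta_0\sqrt{f_k/f_0}$.
\end{proof}

We now turn to nonasymptotic bounds.

\begin{assumption}\label{ass:EB}
There are $R>0$, $q\ge\nu$ and $\ell\ge0$ with $\ell R^q\le LR^\nu$ such that
$\dist(x_0,\Sol)\le R$ and
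\[
\ell\min\{\dist(x,\Sol),R\}^q\le\|F(x)\|\qquad(x\in\C).
\]
\end{assumption}

The value $\ell=0$ means that no error bound is assumed. The condition $\ell R^q\le LR^\nu$ is
automatic when $R=\dist(x_0,\Sol)$. For $t>0$ define
\[
D(t)=\min\{R,(Lt^\nu/\ell)^{1/q}\},\qquad\kappa(t)=D(t)/t,
\]
with $D\equiv R$ if $\ell=0$. The error bound is equivalent to
\begin{equation}\label{EB}
\min\{\dist(x,\Sol),R\}\le D(\rho(x))\qquad(x\in\C\setminus\Sol).
\end{equation}
The function $D$ is nondecreasing. The function $\kappa$ is continuous and nonincreasing, with
$\kappa(R)=1$; it acts as the condition number at scale $t$. For $0<\varepsilon<LR^\nu$ put
\begin{equation}\label{I}
I(\varepsilon)=\int_r^R\min\{n,\kappa(t)^2\}\,\frac{dt}t .
\end{equation}

The probes need two lemmas. The first extends the volume reduction of \cite{TKE} to the
constraint \eqref{moment}.

\begin{lemma}\label{lem:vol}
If probes are made at iterations $k$ and $k+1$ of one block and $g_k\ne0$, then
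$\det Q_{k+1}\le(8/9)^2\det Q_k$.
\end{lemma}

\begin{proof}
Write $Q_k=WW^\top$ and $Q_{k+1}=W\Gamma^2W^\top$ with $\Gamma$ positive diagonal. Let $\zeta$
be the least diagonal entry of $\Gamma$. We must show that $\det\Gamma\le8/9$. Put
$\bar y=(y_k+y_{k+1})/2$, $u=y_k-y_{k+1}$, and
\[
Q'=\tfrac14W(\mathrm{Id}+\Gamma)^2W^\top,\qquad Q''=W\Gamma W^\top+\tfrac14uu^\top.
\]
We claim that $(\bar y,Q')$ and $(\bar y,Q'')$ lie in $\mathcal E_k$. Both matrices are bounded
above by $\frac12(Q_k+Q_{k+1})+\frac14uu^\top$, so the parallelogram law gives \eqref{moment}.
For a cut $i$ in \eqref{cuts}, let $h=W^\top g_i$. The numbers $\alpha=g_i^\top(y_i-y_k)$ and
$\alpha'=g_i^\top(y_i-y_{k+1})$ satisfy $\alpha\ge\|h\|$ and $\alpha'\ge\|\Gamma h\|$. Therefore
\[
g_i^\top Q'g_i\le\frac{(\alpha+\alpha')^2}4,\qquad
g_i^\top Q''g_i\le\alpha\alpha'+\frac{(\alpha-\alpha')^2}4=\frac{(\alpha+\alpha')^2}4 .
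\]
Since $g_i^\top(y_i-\bar y)=(\alpha+\alpha')/2$, the claim follows.

Now let $h=W^\top g_k\neq0$ and $\tilde u=W^{-1}u$. The new cut gives
$h^\top\tilde u\ge\|\Gamma h\|$, so
$\tilde u^\top\Gamma^{-1}\tilde u\ge(h^\top\tilde u)^2/(h^\top\Gamma h)\ge\zeta$.
The maximality of $\det Q_k$ yields
\[
1\ge\frac{\det Q'}{\det Q_k}\ge\frac{(1+\zeta)^2}{4\zeta}\det\Gamma,\qquad
1\ge\frac{\det Q''}{\det Q_k}\ge\Big(1+\frac\zeta4\Big)\det\Gamma.
\]
Use the first inequality if $\zeta\le1/2$ and the second otherwise.
\end{proof}

\begin{lemma}\label{lem:block}
Let Assumption~\ref{ass:H} hold. Suppose that all iterations of the block $K\le k<2K$ are
completed and that $\dist(x_K,\Sol)\le\frac12\sqrt n\,\sigma_K\eta_K$. Then some probe of the
block satisfies $\rho(y_k)<4^{1/\nu}\sigma_K/\eta_K$.
\end{lemma}

\begin{proof}
Suppose not. Put $t=\sigma_K/\eta_K$ and let $x^*$ be a solution nearest to $x_K$.
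Lemma~\ref{lem:phase}(i) and \eqref{depth}, applied at $y_k$ with $s=1$, give
$g_k^\top(y_k-x^*)>\frac t2\|g_k\|$ for every probe of the block. Hence $g_k\ne0$, and the pair
$(x^*,\frac14t^2\,\mathrm{Id})$ satisfies all cuts. It also satisfies \eqref{moment}, so no probe
is skipped. By \eqref{moment} and the inequality of arithmetic and geometric means,
$\det Q_K\le(\sigma_K\eta_K)^{2n}$. Lemma~\ref{lem:vol} now gives
\[
(t/2)^n\le(\det Q_{2K-1})^{1/2}\le(8/9)^{K-1}(\sigma_K\eta_K)^n,
\]
that is, $(K-1)\ln(9/8)\le n\ln2+K/10$. Since $K\ge64n$, the left side exceeds $0.115K$ and the
right side is below $0.111K$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:H} and \ref{ass:EB} hold, and let $0<\varepsilon<LR^\nu$. Then
Algorithm 1 returns an $\varepsilon$-solution after $\lesssim1+I(\varepsilon)$ iterations and
$\lesssim1+I(\varepsilon)+|\ln(\gamma/R)|$ evaluations of $F$.
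\end{theorem}

\begin{proof}
Every completed iteration has $\rho_k>r$. Lemma~\ref{lem:drift}, \eqref{EB} and
Lemma~\ref{lem:phase}(ii) give, for these iterations,
\begin{equation}\label{distD}
\dist(x_k,\Sol)\le(1+4c)D(\rho_k).
\end{equation}
Thus $|\mathcal K(t)|\lesssim\kappa(2t)^2$ by Lemma~\ref{lem:phase}(iii). Let $T(\tau)$ be the
number of completed iterations with $\rho_k>\tau$. As $\kappa$ is nonincreasing, for
$0<\tau\le R$ we obtain
\begin{equation}\label{T}
T(\tau)\lesssim\sum_{j\ge1}\kappa(2^j\tau)^2\lesssim\int_\tau^\infty\kappa(t)^2\frac{dt}t
=\frac12+\int_\tau^R\kappa(t)^2\frac{dt}t .
\end{equation}
If $\kappa(r)^2\le n$, then \eqref{T} with $\tau=r$ is the required iteration bound.

Suppose that $\kappa(r)^2>n$. Choose $\tau\in(r,R]$ with $\kappa(\tau)^2=n$, and put
$J=\lceil\log_2(\tau/r)\rceil$. Then
\[
I(\varepsilon)+\frac12=n\ln\frac\tau r+\int_\tau^\infty\kappa(t)^2\frac{dt}t,\qquad
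\int_\tau^\infty\kappa(t)^2\frac{dt}t\ge D(\tau)^2\int_\tau^\infty\frac{dt}{t^3}=\frac n2 .
\]
Consequently
\begin{equation}\label{budget}
T(\tau)+nJ\lesssim1+I(\varepsilon).
\end{equation}
The completed iterations $k\ge T(\tau)$ lie in the sets $\mathcal K(2^{-j}\tau)$, $1\le j\le J$.
By Lemma~\ref{lem:phase}(iii) and \eqref{distD}, the sum of $\delta_k^2$ over these iterations is
$\lesssim JD(\tau)^2=nJ\tau^2$.

Consider a completed block with $K\ge T(\tau)+nJ$. At least $nJ$ terms of that sum have $k<K$,
so $\sigma_K\lesssim\tau$. Also $\sigma_K\gtrsim r$ by Lemma~\ref{lem:phase}(i), and
$\dist(x_K,\Sol)\lesssim\sqrt n\,\tau$ by \eqref{distD}. Hence there is $C_1\ge1$, depending only
on $\nu,s,c$, such that $\eta_K\ge C_1\tau/r$ implies
\[
\dist(x_K,\Sol)\le\tfrac12\sqrt n\,\sigma_K\eta_K\qquad\text{and}\qquad
4^{1/\nu}\sigma_K/\eta_K\le r .
\]
In that case Lemma~\ref{lem:block} produces a probe that is an $\varepsilon$-solution, contrary
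to the completion of the block. So no block with
$K\ge\max\{T(\tau)+nJ,\,20n\ln(C_1\tau/r)\}$ is completed. The iteration bound follows from
\eqref{budget}.

Outside Step 2, each iteration uses at most four evaluations. Step 2 uses at most
$2+|\log_2(t_0/\gamma)|$ evaluations for $k=0$, and $2+\log_2(t_{k-1}/t_k)$ for $k\ge1$. The last
logarithms telescope. Lemmas~\ref{lem:step}, \ref{lem:drift} and \ref{lem:phase}(i) give
$r\lesssim t_k\lesssim R$. Since $\kappa\ge1$ on $(0,R]$, we have $\ln(R/r)\le I(\varepsilon)$,
and the evaluation bound follows.
\end{proof}

\begin{remark}
The iterates $x_k$ do not depend on the probes. If Step 5 is omitted, the method stores
$O(m+1)$ vectors, and \eqref{T} gives Theorem~\ref{thm:upper} with $n=\infty$ in \eqref{I}.
The proofs use only feasibility of $w_k$ and \eqref{safe}. Thus the Anderson step preserves the
worst-case order but is not its source.
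\end{remark}

\section{Optimality of the Convergence Rate}\label{sec:lower}

A \emph{deterministic method} knows $\C$, $x_0$ and all problem constants. It evaluates $F$ at
points $x^{(0)},x^{(1)},\dots$ of $\R^n$, each an arbitrary function of the previous values.
These points need not be feasible. The cost of the method is the number of evaluations up to and
including the first one made at an $\varepsilon$-solution.

In this section $\C=\{x\in\R^n:e_n^\top x\ge0\}$ and $x_0=0$. We start from the nested boxes
used by Nemirovski and Yudin \cite{NY} for nonsmooth convex minimization. We replace the maximum
of their affine pieces by an equilibrium in which earlier pieces have priority. The resulting
mapping is H\"older continuous and monotone with some slack. The slack pays for an extra
component, normal to the boundary of $\C$, that keeps the residual large on $\C$.

\subsection{A Family of Monotone Mappings}

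Fix an integer $1\le M\le n-1$, and put
\[
\theta=8^{-1/\nu}\le1/8,\qquad h_j=\theta^j,\qquad\omega_j=h_j^\nu=8^{-j}\qquad(j\ge0).
\]
A \emph{code} assigns to each level $j\ge0$ a permutation $\pi_j$ of $\{1,\dots,M\}$ and a sign
vector $\xi_j\in\{-1,1\}^M$. It defines points $c_0=0$ and $c_{j+1}=c_j+h_j\xi_j$ of $\R^M$, with
limit $p^*$. For $l\ge j$,
\begin{equation}\label{centres}
\|c_l-c_j\|_\infty\le\tfrac87h_j,\qquad\|p^*-c_j\|_\infty\le\tfrac87h_j .
\end{equation}
Level $j$ has $2M$ \emph{pieces} $(j,i)$, with vectors $u_{j,2i-1}=e_{\pi_j(i)}$ and
$u_{j,2i}=-e_{\pi_j(i)}$ for $1\le i\le M$. Put
\[
N_j(p)=\|p-c_{j+1}\|_\infty=\max_iu_{j,i}^\top(p-c_{j+1}).
\]
For $p\ne p^*$, let $j(p)$ be the least $j$ with $N_j(p)\ge h_j$. Since $N_j(p^*)\le h_j/7$ for
every $j$, we have $j(p)\to\infty$ as $p\to p^*$.

A \emph{weight} is a finitely supported probability vector $\lambda=(\lambda_{j,i})$ on the
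pieces. Its part on level $j$ is $\lambda_j\in\R^{2M}$, with mass
$\Lambda_j=\sum_i\lambda_{j,i}$. Put $g(\lambda)=\sum_{j,i}\omega_j\lambda_{j,i}u_{j,i}$.
The \emph{score} of a piece is
\begin{equation}\label{score}
a_{j,i}(p,\lambda)=\omega_j\Big[u_{j,i}^\top(p-c_{j+1})-\frac{h_j}2
-\frac{h_j}4\sum_{l\le i}\lambda_{j,l}\Big].
\end{equation}
Let $\mathcal J$ be a set of pieces. A weight $\lambda$ is a \emph{$\mathcal J$-equilibrium at
$p$} if it is supported on $\mathcal J$ and every piece in its support maximizes \eqref{score}
over $\mathcal J$. We omit $\mathcal J$ when it contains all pieces. Below, $\Delta$ denotes the
difference of a quantity between two arguments, for example $\Delta p=p-p'$.

\begin{lemma}\label{lem:eq}
(i) If $\lambda,\lambda'$ are $\mathcal J$-equilibria at $p,p'$, then
\begin{equation}\label{key}
(g(\lambda)-g(\lambda'))^\top\Delta p\ge\frac18\sum_j\omega_jh_j
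\big(\|\Delta\lambda_j\|^2+(\Delta\Lambda_j)^2\big).
\end{equation}
In particular, there is at most one $\mathcal J$-equilibrium at each point.

(ii) Every $p\ne p^*$ has an equilibrium $\lambda(p)$. It is supported on the levels $j(p)-1$
and $j(p)$, and on level $0$ alone if $j(p)=0$.
\end{lemma}

\begin{proof}
(i) Adding the two equilibrium conditions gives
$\sum_{j,i}\Delta\lambda_{j,i}\,(a_{j,i}(p,\lambda)-a_{j,i}(p',\lambda'))\ge0$.
Insert \eqref{score} and use the identity
$\sum_iz_i\sum_{l\le i}z_l=\frac12\|z\|^2+\frac12(\sum_iz_i)^2$.

(ii) Let $j=j(p)$, and let $\lambda$ be any weight. The best score on level $j$ is at least
\[
\omega_j(N_j(p)-3h_j/4)\ge\omega_jN_j(p)/4>0.
\]
For $l>j$, \eqref{centres} gives $N_l(p)\le N_j(p)+h_j/7\le\frac87N_j(p)$. So all scores on level
$l$ are at most $\omega_jN_j(p)/7$. For $l\le j-2$ we have
$N_l(p)\le N_{l+1}(p)+h_{l+1}<2h_{l+1}\le h_l/4$. So all scores on level $l$ are negative.

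It therefore suffices to find a $\mathcal J$-equilibrium for the finite set $\mathcal J$ of
pieces on levels $j-1$ and $j$. Let $\Sigma$ be the simplex of weights on $\mathcal J$. Any fixed
point of $\lambda\mapsto P_\Sigma[\lambda+a(p,\lambda)]$ is such an equilibrium, and one exists
by Brouwer's theorem.
\end{proof}

For $p\ne p^*$ put $G(p)=g(\lambda(p))$, and let $\Lambda_j(p)$ be the masses of $\lambda(p)$.
Put $G(p^*)=0$ and $\Lambda_j(p^*)=0$. Define
\[
\chi(z)=\min\{\max\{z-\tfrac18,0\},\tfrac18\},\qquad
\psi(p,t)=\sum_{j\ge0}\omega_j\,\chi\Big(\frac t{h_j}+\frac{\Lambda_j(p)}2\Big).
\]
Let $\Phi(w)=\|w\|^{\nu-1}w$ with $\Phi(0)=0$, and let $\mathcal B\subset\R^M$ be the closed ball
of radius $2\sqrt M$ about the origin. Write $x=(p,w)\in\R^M\times\R^{n-M}$, and let
$t=e_n^\top x$ be the last coordinate of $w$. The mapping attached to the code is
\begin{equation}\label{hard}
\widehat F(x)=\big(G(p)+\Phi(p-P_{\mathcal B}[p]),\ \Phi(w)\big)+\psi(p,t)\,e_n .
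\end{equation}
Since $p^*\in\mathcal B$, it vanishes at $\hat x^*=(p^*,0)\in\C$.

\begin{lemma}\label{lem:mono}
The mapping $\widehat F$ is monotone on $\R^n$ and $\nu$-H\"older continuous with constant
$H=400/\nu$.
\end{lemma}

\begin{proof}
The two terms involving $\Phi$ are the gradients of the convex functions
$\dist(p,\mathcal B)^{1+\nu}/(1+\nu)$ and $\|w\|^{1+\nu}/(1+\nu)$, so they are monotone. Each is
$\nu$-H\"older with constant $2$, because this holds for $\Phi$ and $p\mapsto p-P_{\mathcal B}[p]$
is nonexpansive. It remains to treat $(G,\psi)$. By Lemma~\ref{lem:eq}(ii), $G(p)\to0$ and
$\psi(p,t)\to\psi(p^*,t)$ as $p\to p^*$. So it suffices to compare arguments with $p,p'\ne p^*$.

\emph{Monotonicity.} Let $\psi_j$ be the $j$th term of $\psi$. Since $\chi$ is nondecreasing and
$1$-Lipschitz, $\Delta\psi_j\,(\Delta t/h_j+\Delta\Lambda_j/2)\ge(\Delta\psi_j)^2/\omega_j$. Hence
\[
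\Delta\psi_j\,\Delta t\ge\frac{h_j}{\omega_j}(\Delta\psi_j)^2
-\frac{h_j}2\Delta\psi_j\,\Delta\Lambda_j\ge-\frac{\omega_jh_j}{16}(\Delta\Lambda_j)^2.
\]
Summing over $j$ and adding \eqref{key} gives $\Delta G^\top\Delta p+\Delta\psi\,\Delta t\ge0$.

\emph{Continuity in $p$.} Put $B_j=\omega_j(\|\Delta\lambda_j\|^2+(\Delta\Lambda_j)^2)^{1/2}$,
so that $B_j\le2\omega_j$. At most four of these numbers are nonzero. Let $B=B_l$ be the largest.
Then
\[
\|\Delta G\|\le4\sqrt2\,B\le6B,\qquad|\psi(p,t)-\psi(p',t)|\le2B .
\]
By \eqref{key}, $h_lB^2/(8\omega_l)\le6B\|\Delta p\|$. Therefore
$B\le48\,\omega_l\min\{1,\|\Delta p\|/h_l\}\le48\|\Delta p\|^\nu$.

\emph{Continuity in $t$.} Fix $p$. At most two terms of $\psi$ have $\Lambda_j(p)\ne0$, and each
changes by at most $\omega_j\min\{1,|\Delta t|/h_j\}\le|\Delta t|^\nu$. Every other term varies
only on $[h_j/8,h_j/4]$, where its slope is $h_j^{\nu-1}\le t^{\nu-1}$. These intervals are
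disjoint, so the sum of these terms changes by at most $|\Delta t|^\nu/\nu$.

Altogether the H\"older constant is at most $4+288+96+2+1/\nu\le H$.
\end{proof}

\begin{lemma}\label{lem:res}
Let $x=(p,w)\in\C$ and $\varrho=\|\widehat F(x)\|^{1/\nu}$. If $p\ne p^*$, then
$\varrho\ge h_{j(p)+1}$. In all cases,
\begin{equation}\label{hatEB}
\|x-\hat x^*\|\le6\theta^{-2}\big(\varrho+\sqrt M\min\{1,\varrho\}\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $t\ge0$ and $\psi\ge0$, the last $n-M$ components in \eqref{hard} give
$\varrho^\nu\ge\max\{\|w\|^\nu,\psi(p,t)\}$. Thus $\|w\|\le\varrho$, which settles the case
$p=p^*$. Let $p\ne p^*$ and $j=j(p)$. One of the levels $j-1,j$ has mass at least $1/2$. Hence
$\psi(p,t)\ge\omega_j/8=h_{j+1}^\nu$, which is the first claim.

Suppose that $\|p\|<4\sqrt M$. Then $\|p-p^*\|\le6\sqrt M$. If $j=0$, then $\varrho\ge\theta$.
If $j\ge1$, then
\[
\|p-p^*\|_\infty\le N_{j-1}(p)+\tfrac87h_j\le2h_{j-1}\le2\theta^{-2}\varrho .
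\]
In both cases $\|p-p^*\|\le6\sqrt M\min\{1,\theta^{-2}\varrho\}$.

Suppose that $\|p\|\ge4\sqrt M$, and put $d=\|p\|-2\sqrt M$. Then $\|p-p^*\|\le3d$. Letting
$p'\to p^*$ in \eqref{key} gives $G(p)^\top(p-p^*)\ge0$. Hence
\[
3d\,\varrho^\nu\ge\Phi(p-P_{\mathcal B}[p])^\top(p-p^*)\ge d^{1+\nu},
\]
and $\|p-p^*\|\le3^{1+1/\nu}\varrho\le\theta^{-2}\varrho$.
Adding $\|w\|\le\varrho$ to either estimate proves \eqref{hatEB}.
\end{proof}

\subsection{The Lower Bound}

Put $A=12H^{1/\nu}\theta^{-3}$. This constant depends only on $\nu$. The next theorem gives one
mapping that resists a given method for all time.

\begin{theorem}\label{thm:resist}
Let $L,\tau>0$ and $1\le M\le n-1$. For every deterministic method there is a monotone mapping
$F$ satisfying Assumption~\ref{ass:H}, with a unique zero $x^*$ in $\C$, such that
$\|x^*\|\le A\sqrt M\tau$,
\begin{equation}\label{instEB}
\|x-x^*\|\le A\big(\rho(x)+\sqrt M\min\{\tau,\rho(x)\}\big)\qquad(x\in\C),
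\end{equation}
and $\rho(x^{(k)})\ge2\tau\theta^{\lfloor k/M\rfloor}$ for every $k\ge0$ with $x^{(k)}\in\C$.
\end{theorem}

\begin{proof}
Put $\beta=2H^{1/\nu}\tau/\theta$. To each code attach
$F(x)=(L/H)\beta^\nu\widehat F(x/\beta)$ and $x^*=\beta\hat x^*$. Then
$\rho(x)=(2\tau/\theta)\|\widehat F(x/\beta)\|^{1/\nu}$. By Lemmas~\ref{lem:mono} and
\ref{lem:res}, all claims except the last hold for every code.

We now build the code while the method runs, using the coordinate rule of \cite{NY}. Let
$k=jM+i-1$ with $1\le i\le M$. Inductively, the levels below $j$ have been fixed, as have
$\pi_j(1),\dots,\pi_j(i-1)$ and the corresponding entries of $\xi_j$. Also, all completions of
this partial code give the same values of $F$ at the earlier points. So $x^{(k)}$ is determined.
Write $x^{(k)}/\beta=(p,w)$.

Among the coordinates not yet used on level $j$, choose $l$ maximizing $|(p-c_j)_l|$. Set
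$\pi_j(i)=l$, and choose the sign $(\xi_j)_l$ so that
\[
|(p-c_{j+1})_l|=|(p-c_j)_l|+h_j .
\]
Consider any completion of the enlarged partial code. Then $N_j(p)\ge h_j$, so $p\ne p^*$ and
$j(p)\le j$. By Lemma~\ref{lem:eq}(ii), $\lambda(p)$ vanishes on all levels above $j$.

Every coordinate $l'$ that is still unused satisfies $|(p-c_{j+1})_{l'}|\le|(p-c_{j+1})_l|$.
Suppose that a piece $(j,i')$ with $i'>2i$ had positive weight. Its partial sum in \eqref{score}
would be strictly larger than those of $(j,2i-1)$ and $(j,2i)$. Its score would then be strictly
smaller than the score of one of these two pieces, which is impossible in equilibrium.

Hence $\lambda(p)$ is supported on the set $\mathcal J$ consisting of all pieces below level $j$
and the pieces $(j,1),\dots,(j,2i)$. It is therefore the unique $\mathcal J$-equilibrium at $p$.
The scores and vectors of the pieces in $\mathcal J$ depend only on the partial code. So all
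completions give the same value $F(x^{(k)})$, and the induction continues.

This process defines a code. (If the method halts, complete the code arbitrarily.) If
$x^{(k)}\in\C$, then $j(p)\le j$ and Lemma~\ref{lem:res} give
$\rho(x^{(k)})\ge(2\tau/\theta)h_{j+1}=2\tau\theta^j$.
\end{proof}

For given $n,L,\nu,R,q,\ell$, let $\mathcal N(\varepsilon)$ be the least worst-case cost of a
deterministic method over all monotone problems \eqref{P} that satisfy Assumptions~\ref{ass:H}
and \ref{ass:EB}.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $q\ge\nu$, $0\le\ell R^q\le(2A)^{-\nu}LR^\nu$ and $0<\varepsilon<LR^\nu$. Then
\[
\mathcal N(\varepsilon)\asymp1+\int_{(\varepsilon/L)^{1/\nu}}^R
\min\Big\{n,\ \frac{R^2}{t^2},\ \frac{(Lt^\nu/\ell)^{2/q}}{t^2}\Big\}\frac{dt}t
=1+I(\varepsilon),
\]
with constants that depend only on $\nu$. The third entry of the minimum is omitted if $\ell=0$.
Algorithm 1 attains the upper bound, and the lower bound holds with $\C$ a half-space.
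\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\gamma=R$ and $s=c=1$.

For the lower bound, note that $\mathcal N(\varepsilon)\ge1$ and that the range $t\ge R/(2A)$
contributes at most $2A^2$ to $I(\varepsilon)$. So we may assume that $U=\ln(R/(2Ar))>0$, and it
suffices to prove
\[
\mathcal N(\varepsilon)\gtrsim\int_0^U\phi(u)\,du,\qquad\phi(u)=\min\{n,\kappa(re^u)^2\}.
\]

\emph{Choice of scale.} The function $\ln\phi$ is a minimum of nonincreasing affine functions,
so it is concave and nonincreasing. Let $u_0>0$ be the largest $u\in[0,U]$ with
$\phi(u)\ge\phi(0)/e$. If $u_0<U$, concavity gives $\phi(u)\le\phi(0)e^{-u/u_0}$ for $u\ge u_0$.
In either case,
\begin{equation}\label{scale}
\int_0^U\phi(u)\,du\le2u_0\phi(0)\le2e\,u_0\phi(u_0).
\end{equation}
The hypothesis on $\ell$ says that $D(R/(2A))=R$. Since $\kappa$ is nonincreasing,
\begin{equation}\label{Dlow}
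D(t)\ge\min\{2At,R\}\qquad(t>0).
\end{equation}
Put $\tau=re^{u_0}\le R/(2A)$, so that $\kappa(\tau)\ge2A$, and let
\[
M=\big\lfloor\min\{n-1,\ \kappa(\tau)^2/(4A^2)\}\big\rfloor .
\]
Then $M\ge1$, $M\ge\phi(u_0)/(8A^2)$ and $2A\sqrt M\le\kappa(\tau)$. Given a deterministic method,
take the mapping of Theorem~\ref{thm:resist} for these $M$ and $\tau$.

\emph{Verification of Assumption~\ref{ass:EB}.} We have
$\|x^*\|\le A\sqrt M\tau\le D(\tau)\le R$. Let $x\in\C\setminus\{x^*\}$ and $t=\rho(x)$.
If $t\le\tau$, then \eqref{instEB} gives
\[
\|x-x^*\|\le2A\sqrt M\,t\le\kappa(\tau)t\le D(t).
\]
If $t>\tau$, it gives $\|x-x^*\|\le\max\{2At,2A\sqrt M\tau\}\le\max\{2At,D(t)\}$. Together with
\eqref{Dlow}, these bounds prove \eqref{EB}.

\emph{Counting.} If $\lfloor k/M\rfloor\le u_0/\ln(1/\theta)$, then $x^{(k)}$ is infeasible or
$\rho(x^{(k)})\ge2r$. In both cases it is not an $\varepsilon$-solution. There are at least
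$Mu_0/\ln(1/\theta)\gtrsim u_0\phi(u_0)$ such indices, and \eqref{scale} completes the proof.
\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main} the following hold.
\begin{enumerate}
\item[(i)] Let $\ell=0$ or $q=\nu$. Put $\mu=\min\{n,(L/\ell)^{2/\nu}\}$, with $\mu=n$ if
$\ell=0$. Then
\[
\mathcal N(\varepsilon)\asymp\mu\ln\Big(1+\frac{R^2(L/\varepsilon)^{2/\nu}}\mu\Big).
\]
In particular, $\mathcal N(\varepsilon)\asymp R^2(L/\varepsilon)^{2/\nu}$ if $\ell=0$ and
$n\ge R^2(L/\varepsilon)^{2/\nu}$.
\item[(ii)] Let $q>\nu$, $\varepsilon\le\ell R^q$ and
$n\ge(\varepsilon/\ell)^{2/q}(L/\varepsilon)^{2/\nu}$. Then, with constants that also depend
on $q$,
\[
\mathcal N(\varepsilon)\asymp(\varepsilon/\ell)^{2/q}(L/\varepsilon)^{2/\nu}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The minimum in \eqref{I} equals $\min\{\mu,R^2/t^2\}$. Hence $2I(\varepsilon)=R^2/r^2-1$ if
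$R^2/r^2\le\mu$, and $2I(\varepsilon)=\mu-1+\mu\ln(R^2/(\mu r^2))$ otherwise.

(ii) Here $\kappa(r)^2=(\varepsilon/\ell)^{2/q}(L/\varepsilon)^{2/\nu}\le n$, so
$I(\varepsilon)+\frac12=\int_r^\infty\kappa(t)^2\,dt/t$. For $t\ge r$ we have
$r/t\le\kappa(t)/\kappa(r)\le(r/t)^{1-\nu/q}$. Integration gives the claim.
\end{proof}

\begin{remark}
Let $\nu=q=1$, $n\ge2$ and $2A\le L/\ell<\infty$. By Theorem~\ref{thm:upper}, the best feasible
residual of Algorithm 1 after $k$ evaluations is $O(e^{-c_0k/\mu})$, where
$\mu=\min\{n,L^2/\ell^2\}$ and $c_0>0$ depends only on $s$ and $c$. Conversely, apply
Theorem~\ref{thm:resist} with $M=\lfloor\min\{n-1,L^2/(2A\ell)^2\}\rfloor\asymp\mu$. For each
deterministic method it gives one problem with $\ell\|x-x^*\|\le\|F(x)\|$ on all of $\C$, on which
the feasible residuals are at least a constant times $8^{-k/M}$ for all $k$. So the best linear
convergence factor is $1-\Theta(1/\mu)$, even asymptotically.
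\end{remark}

\section{Conclusions}\label{sec:end}

We replaced the polynomial estimate of \cite{JWD} by a linear rate for a modified AA-DFPM, and
determined the deterministic evaluation complexity of constrained monotone equations up to
factors that depend only on the H\"older exponent. For Lipschitz mappings in high dimension, no
deterministic form of Anderson acceleration, inertia or anchoring improves the worst-case order
of the hyperplane projection step.

The bounds count evaluations of $F$ in exact arithmetic. The probing step solves a convex program
with $O(n^2)$ variables and is not intended for very large $n$. We have not optimized the
constants and report no numerical experiments. Randomized methods are not covered by the lower
bound.

\end{document}
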